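# Instance-Optimal Interpolation of External, Internal and Swap Regret with Sampled Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

For the expert problem, Lu, Sun and Zhang (2025) bound the regret against an action modification rule $\phi$ by its sparsity, with further gains when the experts are favorably ordered. This paper determines how far such bounds can be improved when regret is measured on the sampled actions, a setting that inherits the guarantees proved by their method. Group the $d$ experts by what a deterministic rule $\phi$ does to them, and let $n_1\ge\dots\ge n_r$ be the group sizes. We show that the optimal regret against $\phi$ after $T\ge\kappa_\phi$ rounds is

$$
\Theta\big(\sqrt{T\kappa_\phi}\big),\qquad \kappa_\phi=r\log d+\sum_{s=1}^r n_s\log s,
$$

in the following sense. One algorithm attains this rate for all $\phi$ at once. For every $\phi$ other than the identity, no algorithm brings both its external regret and its $\phi$-regret below a small multiple of this rate, except on an $e^{-\Omega(\kappa_\phi)}$ fraction of the relabelings of $\phi$. We also prove that every achievable bound, symmetric or not, satisfies a Kraft inequality up to a logarithmic factor that cannot be removed. For ordered experts, rules with $m$ constant pieces and $r$ values cost $\Theta(\sqrt{Tm\log(edr/m)})$.

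The main idea is that a low external regret lets the adversary prescribe how often each expert is played, using a penalty too small to hurt the comparator.

## 1 Introduction

We study *Learning from Expert Advice* (LEA) with $d\ge4$ experts and $T$ rounds. Round $t$ has three steps.

1. The algorithm announces a distribution $p_t\in\Delta(d)$.
2. Knowing $p_t$ and all earlier rounds, the adversary chooses losses $l_t\in[-1,1]^d$.
3. An expert $a_t\sim p_t$ is drawn, and both sides learn $a_t$ and $l_t$.

Let $\mathcal D$ be the set of deterministic *action modification rules* $\phi:[d]\to[d]$. The *distributional* and the *sampled* $\phi$-regret are

$$
\mathrm{Reg}_T(\phi)=\sum_{t=1}^T\sum_{i=1}^d p_{t,i}\big(l_{t,i}-l_{t,\phi(i)}\big),\qquad
R_T(\phi)=\sum_{t=1}^T\big(l_{t,a_t}-l_{t,\phi(a_t)}\big).
$$

The second is the one that measures how far the empirical play in a game is from equilibrium. Maximizing over constant rules, over rules that move one expert, and over all rules gives the external, internal and swap regret.

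Two recent works interpolate between these cases. Let $d^{\rm self}_\phi$ be the number of fixed points of $\phi$, and $d^{\rm unif}_\phi$ the size of its largest preimage. Define the *sparsity* $k_\phi=\min\{d-d^{\rm unif}_\phi+1,\ d-d^{\rm self}_\phi\}$, with $k_\phi=1$ for the identity.

- Lu, Sun and Zhang (2025) obtain $\mathrm{Reg}_T(\phi)=O(\sqrt{k_\phi(T+d)}\,(\log d)^{3/2})$ for all $\phi$ at once.
- Their algorithm takes an ordering of the experts as input. Its bound also holds with $k_\phi$ replaced by the number of constant pieces of $\phi$ in that ordering.
- Hait et al. (2025) improve the first bound to $O(\sqrt{k_\phi T\log d})$.

All three bounds carry over to sampled regret (Lemma 1). They leave three questions. Is sparsity the right complexity for *each* rule, or only for the hardest rule of each sparsity? Can the gain from an ordering be had without knowing the ordering? Which other bounds could a different choice of features give?

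**Main result.** We answer these questions for sampled regret, using two definitions.

**Definition 1 (Achievability).** Let $f:\mathcal D\to[0,\infty]$ be finite on the constant rules, and let $B_f$ be its maximum over them. An algorithm *achieves* $f$ at horizon $T$ if, against every (possibly randomized) adversary,

$$
\mathbb E\max_{\phi\in\mathcal D}\big[R_T(\phi)-f(\phi)\big]\le0 .
$$

**Definition 2 (Label complexity).** The *label* of expert $i$ under $\phi$ is $\star$ if $\phi(i)=i$, and $\phi(i)$ otherwise. If $r$ distinct labels occur, with frequencies $n_1\ge\dots\ge n_r$, then

$$
\kappa_\phi=r\log d+\sum_{s=1}^r n_s\log s .
$$

Since $d-n_1\le k_\phi\le d-n_1+1$, we have $k_\phi/2\le\kappa_\phi\le3k_\phi\log d$. The table gives examples, up to constants.

| Rule | $k_\phi\log d$ | $\kappa_\phi$ |
|---|---|---|
| constant, or one expert moved | $\log d$ | $\log d$ |
| $k\le d/2$ experts moved to one target | $k\log d$ | $k+\log d$ |
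| $k\le d/2$ experts moved evenly to $v\ge2$ targets | $k\log d$ | $k\log v+v\log d$ |
| two halves sent to two targets | $d\log d$ | $d$ |
| a $d$-cycle | $d\log d$ | $d\log d$ |

For every $\phi\ne\mathrm{id}$ and $T\ge\kappa_\phi$, each achievable $f$ has $f+B_f=\Omega(\sqrt{T\kappa_\phi})$ on all but an exponentially small fraction of the relabelings of $\phi$ (Theorem 1). A single algorithm matches this for all rules, in both notions of regret (Theorem 2). So sparsity is correct for every rule up to a factor $O(\sqrt{\log d})$, and $\kappa_\phi$ determines that factor. Theorem 3 shows that every achievable bound is, up to logarithms and the term $B_f$, at least the bound given by some prior on $\mathcal D$. Theorem 4 gives the exact rate for piecewise constant rules.

The lower bounds hold for the sampled regret of arbitrary algorithms. By Lemma 1, they also limit every distributional bound derived from a worst-case guarantee for online linear optimization on stochastic matrices, whatever the features. We do not claim them for the distributional regret of arbitrary algorithms (see Appendix D).

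**Techniques.** Our adversary adds to random losses a small penalty on each expert that has used up a prescribed quota of plays. An algorithm with low external regret must fill almost all the quotas. Each expert then accumulates its own random fluctuations, which a large class of rules can exploit. A counting identity converts the size of the class into the amount gained. For ordered experts, the penalty instead steers the algorithm through a ternary search. The upper bound runs *Follow the Regularized Leader* (FTRL) on a polytope that charges separately for choosing a label and for using it.

### 1.1 Related Work

**$\Phi$-regret.** The notion is due to Greenwald and Jafari (2003). Gordon, Greenwald and Marks (2008) reduce it to external regret over the rules, and Rakhlin, Sridharan and Tewari (2011) bound it from above by sequential complexities. Definition 1 follows the achievability framework of Foster, Rakhlin and Sridharan (2015).

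**Lower bounds.** For sampled swap regret, Blum and Mansour (2007) prove $\Omega(\sqrt{dT})$ and Ito (2020) proves $\Omega(\sqrt{dT\log d})$, in restricted ranges of $T$. The idea of penalizing overused experts comes from these works. Hait et al. (2025) embed Ito's instance to obtain $\Omega(\sqrt{kT\log k})$ for *some* rule of sparsity at most $k+1$. This is the closest earlier result. Ours treats each rule and each class, at every horizon, and raises that worst-case bound to the tight $\Omega(\sqrt{kT\log d})$ when $T\ge k\log d$.

Dagan et al. (2024) and Peng and Rubinstein (2024) prove distributional lower bounds for the class of all rules. Asi et al. (2026) show that an adaptive adversary can force the use of many distinct experts, while an oblivious one cannot.

**Trees and shattering.** The identity behind Lemma 2 is known as order shattering (Anstee, Rónyai and Sali, 2002). Its multivalued form appears in the study of standard monomials (Felszeghy, Ráth and Rónyai, 2006). With binary branching, our trees are the level-constrained trees of Hanneke et al. (2024). Lower bounds that descend a search tree appear in Ben-David, Pál and Shalev-Shwartz (2009) and, for ordered experts with two-point feedback, in Zuo (2026).

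**Technical challenges.** In online classification, the adversary chooses where a hypothesis is evaluated. Here the algorithm does, so the usual Rademacher lower bounds do not apply. A constant penalty on overused experts requires the comparator to avoid those experts, which a class of permutations, for instance, cannot do. The algorithm may also stop playing an expert depending on the noise it has seen. Finally, no bound of the form $O(\sqrt{T\log(1/\text{prior})})$ gives Theorem 2, because too many rules have small $\kappa_\phi$.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $\log$ for the natural logarithm, $e^{(i)}$ for a coordinate vector and $\otimes$ for the outer product. A rule is identified with the stochastic matrix whose row $i$ is $e^{(\phi(i))}$. For $S\subseteq[d]$, $\Phi|_S$ is the set of restrictions to $S$ of the rules in $\Phi$. The *relabeling* of $\phi$ by a permutation $\pi$ is $\phi^\pi=\pi\circ\phi\circ\pi^{-1}$. It has the same $\kappa_\phi$. The letters $c$ and $C$ denote positive absolute constants, and

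$$
\rho_T(y)=\min\{T,\sqrt{Ty}\}.
$$

Finally, $V_T(\Phi)$ is the minimax value of $\mathbb E\max_\phi R_T(\phi)$, where $\phi$ ranges over $\Phi$ *and the constant rules*.

## 2 Technical Ingredients

We first record that the reduction of Gordon, Greenwald and Marks (2008) serves both notions of regret. All lemmas in this section are proved in Appendix B.

**Lemma 1.** *Suppose a procedure computes a stochastic matrix $\phi_t$ from $g_1,\dots,g_{t-1}$ and guarantees*

$$
\sum_{t=1}^T\langle g_t,\phi_t-\phi\rangle\le f(\phi)\quad\text{for all }\phi\in\mathcal D \tag{1}
$$

*whenever $g_t=q_t\otimes l_t$ with $q_t\in\Delta(d)$ and $l_t\in[-1,1]^d$. Play a stationary distribution $p_t$ of $\phi_t$. Then the feedback $q_t=p_t$ gives $\mathrm{Reg}_T(\phi)\le f(\phi)$ for all $\phi$, and the feedback $q_t=e^{(a_t)}$ achieves $f$.*

The analyses of Hait et al. (2025) and of Lu, Sun and Zhang (2025), the latter on an augmented expert set, establish Eq. (1) without using that $q_t$ is stationary. Their bounds are therefore achievable.

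We also use a standard result (Orabona and Pál, 2016). For any $T$ and any prior $w$ on finitely many experts with losses in $[-1,1]$, some deterministic algorithm has distributional regret at most $C\sqrt{T(1+\log(1/w_j))}$ to every expert $j$. Taking the rules as experts in Lemma 1 shows that

$$
f(\phi)=C\sqrt{T\big(1+\log(1/w_\phi)\big)} \tag{2}
$$

is achievable for every prior $w$ on $\mathcal D$ that is positive on the constant rules.

### 2.1 Trees Inside a Class

Let $S=\{i_1<\dots<i_m\}$, $F\subseteq[d]^S$ and $b\in\mathbb N_+^m$. We define recursively when $F$ *contains a $b$-tree*. For $m=0$, this means that $F$ is nonempty. For $m\ge1$, it means that for at least $b_1$ values $j$, the class

$$
F_j=\{\psi|_{S\setminus\{i_1\}}:\ \psi\in F,\ \psi(i_1)=j\}
$$

contains a $(b_2,\dots,b_m)$-tree. In other words, a member of $F$ can be built row by row, with $b_u$ choices at step $u$. Let $\beta(F)$ be the maximum of $\sum_u\log b_u$ over the trees in $F$.

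**Lemma 2.** *For every nonempty $F\subseteq[d]^S$ and every real $\alpha\ge2$,*

$$
\log|F|\le\alpha\,\beta(F)+3|S|\,2^{-\alpha}.
$$

Thus $\beta(F)=\Omega(\log|F|)$ as soon as $\log|F|=\Omega(|S|)$.

### 2.2 The Quota Adversary

Give each expert $i$ a quota $q_i$. Call it *open* while it has been drawn fewer than $q_i$ times, and *closed* afterwards. With independent uniform $\xi_t\in\{\pm1\}^d$, the adversary plays

$$
l_{t,j}=-\tfrac12\xi_{t,j}+\varepsilon\,\mathbf 1[j\text{ is closed in round }t]. \tag{3}
$$

Taking quotas proportional to the logarithms of the branching numbers gives the following bound.

**Lemma 3.** *There is an absolute constant $c_1>0$ such that, for every achievable $f$, every nonempty $\Phi\subseteq\mathcal D$ and every $S\subseteq[d]$,*

$$
\max_{\phi\in\Phi}f(\phi)+B_f\ \ge\ c_1\,\rho_T\big(\beta(\Phi|_S)\big).
$$

### 2.3 Relabeling

To use Lemma 2 without loss, we need a small set of rows on which the relabelings of $\phi$ already differ in many ways.

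**Lemma 4.** *Let $\phi\ne\mathrm{id}$ and let $\pi$ be a uniformly random permutation. There is $S_0\subseteq[d]$ with $|S_0|\le3\kappa_\phi$ such that, conditionally on any value $S$ of $\pi(S_0)$, the restriction $\phi^\pi|_S$ is uniform on a set of size at least $e^{\kappa_\phi/72}$.*

### 2.4 Ternary Search on Ordered Experts

Let $\mathcal O_{m,r}$ consist of the rules that take at most $r$ values and are constant on each of at most $m$ intervals partitioning $[d]$. Lemma 3 misses the cost of locating the breakpoints. To capture it, the adversary keeps an interval for each breakpoint and leaves only its middle third unpenalized. With probability $1/2$ the search continues into that third, which makes playing elsewhere costly in external regret. Otherwise it continues left or right, as the noise suggests, which benefits the comparator.

**Lemma 5.** *Let $M,D\ge1$ be integers with $M3^D\le d-2$ and $MD\le T$. Every achievable $f$ satisfies*

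$$
\max_{\phi\in\mathcal O_{2M,2}}f(\phi)+B_f\ \ge\ \sqrt{MDT}/91 .
$$

### 2.5 A Regularizer for Label Complexity

Let $L=\lceil\log_2d\rceil$ and $\Lambda=[d]\cup\{\star\}$. We sort labels into *tiers* $\nu\in[L]$. The variable $y_{\nu,\lambda}$ places label $\lambda\in\Lambda$ in tier $\nu$, and $x_{i,\nu,\lambda}$ assigns row $i$ to it. As in the linear relaxation of facility location, let $\mathcal P$ be the set of $z=(x,y)$ with

$$
0\le x_{i,\nu,\lambda}\le y_{\nu,\lambda},\qquad \sum_{\nu,\lambda}x_{i,\nu,\lambda}\le1,\qquad\sum_\lambda y_{\nu,\lambda}\le2^\nu .
$$

Define the seminorm $\|z\|=\max_i\sum_{\nu,\lambda}|x_{i,\nu,\lambda}|$ and the Tsallis-type regularizer

$$
\Psi(z)=\sum_{i,\nu,\lambda}\nu\,x_{i,\nu,\lambda}^{1+1/\nu}\,y_{\nu,\lambda}^{-1/\nu}+L\sum_{\nu,\lambda}y_{\nu,\lambda}^{1+1/L},
$$

where terms with $y_{\nu,\lambda}=0$ are zero. At a zero-one point, each chosen label costs $L$, each row assigned to tier $\nu$ costs $\nu$, and unassigned rows are free.

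**Lemma 6.** *On $\mathcal P$, the function $\Psi$ is nonnegative, continuous and $\frac1{12}$-strongly convex with respect to $\|\cdot\|$.*

## 3 Main Result

**Theorem 1 (Lower bound for every rule).** *There is an absolute constant $c>0$ such that for all $T$, all achievable $f$ and all $\phi\ne\mathrm{id}$, a uniformly random permutation $\pi$ satisfies*

$$
\Pr\big[f(\phi^\pi)+B_f\le c\,\rho_T(\kappa_\phi)\big]\le e^{-c\kappa_\phi}.
$$

**Theorem 2 (Matching upper bound).** *There is an absolute constant $C$ such that Algorithm 1 (Appendix A) guarantees*

$$
\mathrm{Reg}_T(\phi)\le C\sqrt{T\kappa_\phi}\quad\text{for all }T\text{ and all }\phi\in\mathcal D .
$$

*The same algorithm achieves $f(\phi)=C\sqrt{T\kappa_\phi}$ at every horizon.*

Together, these theorems have three consequences.

- The minimax regret against the relabelings of any $\phi\ne\mathrm{id}$ is $V_T(\{\phi^\pi\}_\pi)=\Theta(\rho_T(\kappa_\phi))$.
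- Any achievable bound that is invariant under relabeling, as the sparsity bounds are, satisfies $f(\phi)\ge c\rho_T(\kappa_\phi)-B_f$ at every $\phi\neq\mathrm{id}$. With optimal external regret, the subtracted term is $O(\sqrt{T\log d})$.
- For $1\le k\le d$, we have $V_T(\{\phi:k_\phi\le k\})=\Theta(\rho_T(k\log d))$. For the lower bound, take the rule that sends $i$ to $i+1$ for $i\le\min\{k,d-1\}$ and fixes the rest.

In the distributional setting, Theorem 2 improves the bound of Hait et al. (2025) by a factor of up to $\sqrt{\log d}$.

**Proof sketch of Theorem 1.** Suppose $f$ is small on more than an $e^{-\kappa_\phi/144}$ fraction of the relabelings. By Lemma 4, these rules have $e^{\Omega(\kappa_\phi)}$ distinct restrictions to some set of $O(\kappa_\phi)$ rows. By Lemma 2, the restrictions contain a tree with $\beta=\Omega(\kappa_\phi)$. Lemma 3 then gives a contradiction.

**Remark 1 (Role of the ordering).** Lu, Sun and Zhang observe that a rule sending two halves of the experts to two targets costs only $\tilde O(\sqrt T)$ if the ordering keeps each half contiguous. This rule has $\kappa_\phi=\Theta(d)$. For $T\ge d$, any achievable bound with $B_f=o(\sqrt{dT})$ is therefore $\Omega(\sqrt{dT})$ on all but an $e^{-\Omega(d)}$ fraction of its relabelings. So for sampled regret, a good ordering cannot be learned during play.

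Next we drop all symmetry and consider an arbitrary bound.

**Theorem 3 (Kraft inequality).** *There is an absolute constant $C$ with the following property. Let $T\ge d\log d$, let $f$ be achievable, and put $x_\phi=(f(\phi)+B_f)^2/T$. Then*

$$
\sum_{\phi:\,f(\phi)<\infty}\exp\Big(-C\,x_\phi\log\big(2+d/x_\phi\big)\Big)\le1 .
$$

This is a converse to Eq. (2). In particular, for $T\ge d\log d$ and *every* class $\Phi$ containing the constant rules,

$$
c\sqrt{T\log|\Phi|/\log d}\ \le\ V_T(\Phi)\ \le\ C\sqrt{T\log|\Phi|},
$$

and $V_T(\Phi)=\Theta(\sqrt{T\log|\Phi|})$ whenever $|\Phi|\ge2^d$.

The factor $\log(2+d/x_\phi)$ has the right order. For $\log d\le k\le d/2$, consider the $\binom{d-1}{k}$ rules that move $k$ experts to expert $1$ and fix the rest. Under the bound of Theorem 2, each has $x_\phi=\Theta(k)$, while their number is $e^{\Theta(k\log(d/k))}$.

For piecewise constant rules, the cardinality gives the exact rate.

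**Theorem 4 (Ordered experts).** *For all $T$ and all $2\le r\le m\le d$,*

$$
V_T(\mathcal O_{m,r})=\Theta\big(\rho_T(m\log(edr/m))\big).
$$

*For each $T$, one algorithm attains these rates for all $(m,r)$ simultaneously.*

Taking $r=m$, the factor $(\log d)^{3/2}$ in the order-dependent bound of Lu, Sun and Zhang can be reduced to $(\log d)^{1/2}$, and for sampled regret no further. Taking $r=2$, the breakpoints alone cost $\sqrt{Tm\log(ed/m)}$.

## 4 Conclusion

For sampled regret against deterministic rules, the label complexity gives the optimal label-invariant interpolation of external, internal and swap regret, up to constants and an additive external regret term. Bounds that break the symmetry can favor only exponentially few relabelings of a rule, and must obey a Kraft inequality. A constant-factor formula for $V_T(\Phi)$ that covers all classes of size $2^{o(d)}$ remains to be found. It would also be useful to attain Theorem 2 at the computational cost of Blum and Mansour (2007).

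## References

- R. Anstee, L. Rónyai and A. Sali. Shattering news. *Graphs and Combinatorics*, 2002.
- H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal and K. Talwar. A few experts suffice: near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0: an efficient reduction for large action spaces. *STOC*, 2024.
- B. Felszeghy, B. Ráth and L. Rónyai. The lex game and some applications. *Journal of Symbolic Computation*, 2006.
- D. Foster, A. Rakhlin and K. Sridharan. Adaptive online learning. *NeurIPS*, 2015.
- G. Gordon, A. Greenwald and C. Marks. No-regret learning in convex games. *ICML*, 2008.
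- A. Greenwald and A. Jafari. A general class of no-regret learning algorithms and game-theoretic equilibria. *COLT*, 2003.
- S. Hait, P. Li, H. Luo and M. Zhang. Comparator-adaptive Φ-regret: improved bounds, simpler algorithms, and applications to games. arXiv:2505.17277, 2025.
- S. Hanneke, V. Raman, A. Shaeiri and U. Subedi. Multiclass transductive online learning. arXiv:2411.01634, 2024.
- S. Ito. A tight lower bound and efficient reduction for swap regret. *NeurIPS*, 2020.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Z. Lu, Y. J. Sun and Z. Zhang. Sparsity-based interpolation of external, internal and swap regret. arXiv:2502.04543, 2025.
- F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
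- A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.
- A. Rakhlin, K. Sridharan and A. Tewari. Online learning: beyond regret. *COLT*, 2011.
- S. Zuo. Online learning with ordered experts (via two-point feedback). arXiv:2611.07629, 2026.

# Appendix

Appendix A gives the algorithm. Appendix B proves the lemmas and Appendix C proves the theorems. Appendix D discusses fixed loss sequences and the distributional setting.

## A Details of the Algorithm

For a row $i$ and a label $\lambda$, let $e^{(i,\lambda)}$ be $e^{(\lambda)}$ if $\lambda\in[d]$, and $e^{(i)}$ if $\lambda=\star$. For a *default label* $\lambda_0\in\Lambda$ and $z\in\mathcal P$, let $A_{\lambda_0}(z)$ be the stochastic matrix whose row $i$ is

$$
e^{(i,\lambda_0)}+\sum_{\nu,\lambda}x_{i,\nu,\lambda}\big(e^{(i,\lambda)}-e^{(i,\lambda_0)}\big).
$$

**Algorithm 1.** Keep one base learner for each pair $(\lambda_0,\omega)\in\Lambda\times\{2^0,2^1,\dots,2^{2L}\}$, and let $J$ be their number. In round $t$:

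1. Base learner $(\lambda_0,\omega)$ proposes $A_{\lambda_0}(z_t)$, where
$$
z_t\in\arg\min_{z\in\mathcal P}\ \sqrt{t/\omega}\,\Psi(z)+\sum_{u<t}\langle g_u,A_{\lambda_0}(z)\rangle .
$$
2. Let $\phi_t$ be the average of the proposals under exponential weights with learning rate $\sqrt{2(\log J)/t}$. The loss of a base learner in round $u$ is the inner product of $g_u$ with its proposal.
3. Play a stationary distribution $p_t$ of $\phi_t$, observe $l_t$, and set $g_t=p_t\otimes l_t$.

Each round needs one stationary distribution and $O(d\log d)$ convex programs in $O(d^2\log d)$ variables. We assume these are solved exactly.

## B Details of the Technical Ingredients

**Proof of Lemma 1.** By stationarity, $\langle p_t\otimes l_t,\phi_t\rangle=\langle p_t,l_t\rangle$, which gives the first claim. With $g_t=e^{(a_t)}\otimes l_t$,

$$
R_T(\phi)=\sum_t\langle g_t,\phi_t-\phi\rangle+\sum_t\big(l_{t,a_t}-\langle g_t,\phi_t\rangle\big).
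$$

The last sum does not depend on $\phi$, and has mean zero by the same identity. ∎

### B.1 Trees

**Proof of Lemma 2.** We claim that any $F$, possibly empty, contains a $b$-tree for exactly $|F|$ vectors $b$. This is clear for $m=0$. For $m\ge1$, fix $b'=(b_2,\dots,b_m)$. The number of admissible $b_1$ equals the number of $j$ for which $F_j$ contains a $b'$-tree. Summing over $b'$ and using induction gives $\sum_j|F_j|=|F|$.

Every admissible $b$ has $\prod_ub_u\le e^{\beta(F)}$. Hence

$$
|F|\le\sum_{b\in\mathbb N_+^m}\Big(\frac{e^{\beta(F)}}{\prod_ub_u}\Big)^{\alpha}=e^{\alpha\beta(F)}\Big(\sum_{n\ge1}n^{-\alpha}\Big)^{|S|}.
$$

Finally, $\sum_{n\ge2}n^{-\alpha}\le2^{-\alpha}+\int_2^\infty u^{-\alpha}du\le3\cdot2^{-\alpha}$. ∎

### B.2 The Quota Adversary

We need a standard estimate, valid for all parameter values.

**Lemma 7.** *For integers $h,n\ge1$, the maximum $Q$ of $2^h$ independent sums of $nh$ uniform signs satisfies $\mathbb EQ\ge h\sqrt n/272$.*

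**Proof.** A sum of $n$ signs has second moment $n$ and fourth moment at most $3n^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt n/2$ with probability at least $3/32>1/16$.

Split a sum of $nh$ signs into $h$ blocks of length $n$. With probability at least $\frac12\,16^{-\lceil h/4\rceil}\ge2^{-h-4}$, each of the first $\lceil h/4\rceil$ blocks is at least $\sqrt n/2$ and the remainder is nonnegative. Hence

$$
\Pr[Q\ge h\sqrt n/8]\ge1-e^{-1/16}\ge1/17 .
$$

For $y>0$, let $p\le1/2$ be the probability that one sum exceeds $y$. Then $\Pr[Q<-y]\le p^2\le\frac12\Pr[Q>y]$. Thus $\mathbb EQ\ge\frac12\mathbb E\max\{Q,0\}\ge h\sqrt n/272$. ∎

Against the losses $l_t=\xi_t$, every algorithm has expected loss zero. So every achievable $f$ satisfies

$$
B_f\ \ge\ \mathbb E\max_j\sum_t(-\xi_{t,j})\ \ge\ \sqrt T/272 . \tag{4}
$$

**Proof of Lemma 3.** Write $\beta=\beta(\Phi|_S)$, and assume $\beta>0$, since otherwise there is nothing to prove. Take a tree attaining $\beta$, and index its branching numbers $b_i$ by the rows $i\in S$. Choose integers $0\le h_i\le\lfloor\log_2b_i\rfloor$ whose sum is

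$$
h=\min\Big\{T,\sum_i\lfloor\log_2b_i\rfloor\Big\}\ \ge\ \min\{T,\beta/2\}.
$$

Fix a subtree with exactly $2^{h_i}$ choices at row $i$, and put $h_i=0$ outside $S$. Set

$$
n=\lfloor T/h\rfloor,\qquad q_i=nh_i,\qquad \Gamma=\sqrt{hT},\qquad\gamma=\frac1{400},\qquad\varepsilon=\frac{\gamma\Gamma}{8T}.
$$

Then $\sum_iq_i\le T$, and the losses in Eq. (3) lie in $[-1,1]$. Let $N_i$ be the total number of draws of $i$, and let $U=\sum_i(q_i-N_i)_+$ be the unfilled quota. Since $\xi_t$ is independent of $a_t$, we have $\mathbb E\xi_{t,a_t}=0$.

**Step 1: the quotas are almost filled.** If $U>0$, let $j^*$ be an expert with unfilled quota. Otherwise let $j^*$ be the last expert to close. In every round, either $j^*$ is open or all experts are closed. Let $W$ count the rounds in which $j^*$ is open and $a_t$ is closed. The regret to the constant rule $j^*$ is

$$
\varepsilon W+\tfrac12\sum_t(\xi_{t,j^*}-\xi_{t,a_t}).
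$$

Its expectation is at most $B_f$, and $\mathbb E\sum_t\xi_{t,j^*}\ge-B_f$ by Eq. (4). Hence $\varepsilon\,\mathbb EW\le\frac32B_f$.

If $U>0$, then $j^*$ is always open, and $a_t$ is open in $\sum_iq_i-U\le T-U$ rounds. So $W\ge U$ in all cases, and

$$
\mathbb EU\le\frac{12B_fT}{\gamma\Gamma}. \tag{5}
$$

**Step 2: choosing the comparator.** We use the reward-stack construction from the bandit literature (Lattimore and Szepesvári, 2020). Draw independent uniform vectors $Z_{i,u}\in\{\pm1\}^d$ for $i\in[d]$ and $u\ge1$. Let $\xi_t=Z_{i,u}$ if round $t$ is the $u$-th draw of $i$. Given the past and $a_t$, the vector $\xi_t$ is still uniform, so the transcript has the same law as before.

Descend the fixed subtree. At row $i$, the available targets form a set $J_i$ of size $2^{h_i}$, determined by the stacks of the earlier rows. Choose

$$
\hat\phi(i)\in\arg\max_{j\in J_i}\sum_{u\le q_i}Z_{i,u,j}.
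$$

Use fixed conventions to break ties and to extend $\hat\phi$ to a member of $\Phi$. Then $\hat\phi$ depends only on the vectors $Z_{i,u}$ with $u\le q_i$. Some of these may never be revealed, but $R_T(\hat\phi)\le\max_{\phi\in\Phi}R_T(\phi)$ always holds. Therefore

$$
\max_\Phi f\ \ge\ \mathbb ER_T(\hat\phi)\ \ge\ -\varepsilon T+\tfrac12\,\mathbb E\sum_i\sum_{u\le N_i}Z_{i,u,\hat\phi(i)} . \tag{6}
$$

**Step 3: the gain from the noise.** Write the double sum as $X+Y'-Y$. Here $X$, $Y'$ and $Y$ sum the terms $Z_{i,u,\hat\phi(i)}$ over $u\le q_i$, over $q_i<u\le N_i$, and over $N_i<u\le q_i$, respectively.

Let $\mathcal G_{i,u}$ be generated by the random seeds of the algorithm and of the draws, all stacks other than stack $i$, and $Z_{i,1},\dots,Z_{i,u}$. These determine whether $i$ is drawn more than $u$ times. So $N_i$ is a stopping time for $(\mathcal G_{i,u})_{u\ge0}$. Also, $J_i$ is $\mathcal G_{i,0}$-measurable.

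- Lemma 7, applied conditionally on each $J_i$, gives $\mathbb EX\ge h\sqrt n/272\ge\gamma\Gamma$, because $n\ge T/(2h)$.
- For $u>q_i$, both $\hat\phi(i)$ and the event $\{N_i\ge u\}$ are $\mathcal G_{i,u-1}$-measurable. Hence $\mathbb EY'=0$.
- Given $\mathcal G_{i,N_i}$, the rest of stack $i$ is independent and uniform. The expected maximum of $2^{h_i}$ sums of $v$ signs is at most $\sqrt{2h_iv}$. By Cauchy–Schwarz, Jensen's inequality and Eq. (5),

$$
\mathbb EY\le\mathbb E\sum_i\sqrt{2h_i(q_i-N_i)_+}\le\sqrt{2h\,\mathbb EU}\le\sqrt{24B_f\Gamma/\gamma}. \tag{7}
$$

If $B_f\le\gamma^3\Gamma/96$, then $\mathbb EY\le\gamma\Gamma/2$, and Eq. (6) gives $\max_\Phi f\ge\gamma\Gamma/8$. In either case, $\max_\Phi f+B_f\ge\gamma^3\Gamma/96$. Finally, $\Gamma\ge\rho_T(\beta)/\sqrt2$. ∎

### B.3 Relabeling

**Proof of Lemma 4.** Fix any $S_0$ and condition on $\pi(S_0)=S$. Then $\pi=\sigma\pi_0$, where $\pi_0$ is fixed and $\sigma$ is uniform on the group of permutations preserving $S$. This group acts on $[d]^S$ by conjugation, so $\phi^\pi|_S$ is uniform on an orbit. It remains to choose $S_0$ so that this orbit is large.

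Write $\kappa=\kappa_\phi$ and $H=\sum_sn_s\log s$. Some label $j\in[d]$ occurs, and expert $j$ cannot have label $j$. Hence $r\ge2$.

*Case 1: $H\ge2r\log d$.* Let $S_0$ contain all experts with the labels of ranks $2,\dots,r$, together with $n_2$ experts having the most frequent label. Then $|S_0|\le2\sum_{s\ge2}n_s\le3\kappa$.

The restriction $\phi^\pi|_S$ determines the partition of $S$ by labels, and every partition with part sizes $n_2,n_2,n_3,\dots,n_r$ occurs. The number of ordered partitions with these sizes is

$$
\prod_{s=2}^r\binom{n_2+(n_2+\dots+n_s)}{n_s}\ \ge\ \prod_{s=2}^r\binom{sn_s}{n_s}\ \ge\ \prod_{s=2}^rs^{n_s}=e^H .
$$

The orbit therefore has size at least $e^H/r!\ge e^{H-r\log d}\ge e^{H/2}\ge e^{\kappa/3}$.

*Case 2: $H<2r\log d$.* Now $\kappa<3r\log d$. For each label other than $\star$, select one expert $i$ with that label. This gives at least $r/2$ arcs $i\to\phi(i)$ with distinct tails, distinct heads and no loops. Each arc meets at most two others, so there are $m\ge r/6$ pairwise disjoint arcs. Let $S_0$ be their tails. Then $|S_0|=m\le r\le\kappa$ and $m\le d/2$.

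Every injection from $S$ to its complement occurs as $\phi^\pi|_S$. Using $v!\ge v^{v/2}$ and $d\ge4$, the number of these injections is

$$
\frac{(d-m)!}{(d-2m)!}\ \ge\ \big((d-m)!\big)^{m/(d-m)}\ \ge\ (d/2)^{m/2}\ \ge\ d^{m/4}\ \ge\ e^{\kappa/72}.\qquad∎
$$

### B.4 Ternary Search

**Proof of Lemma 5.** Let $n=\lfloor T/D\rfloor\ge M$, and set

$$
K=\lceil2\sqrt{n/M}\rceil\le3\sqrt{n/M},\qquad\varepsilon=\frac1{8K}.
$$

The adversary uses $D$ stages of $n$ rounds, followed by zero losses.

**Step 1: the construction.** Split the first $M3^D$ experts into $M$ consecutive blocks of length $3^D$. Each block has a *current interval*, initially the whole block. It also has a counter $w$, reset to zero at the start of each stage. An expert is *open* if it lies in the middle third of its block's current interval and that block has $|w|<K$. All other experts are closed, including the two targets $j_+=d$ and $j_-=d-1$.

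In round $t$, draw one uniform sign $\xi_t$. The targets have losses $l_{t,j_\pm}=\varepsilon\mp\xi_t/2$. Every other expert has loss $0$ if open and $\varepsilon$ if closed. If $a_t$ is open, add $\xi_t$ to the counter of its block.

At the end of a stage, each block uses fresh randomness to replace its current interval by the left, middle or right third, with probabilities

$$
\Big(\frac{1+w/K}4,\ \frac12,\ \frac{1-w/K}4\Big). \tag{8}
$$

After $D$ stages, each block is left with a single expert $\theta$. Within that block, put $\sigma(i)=-1$ for $i\le\theta$ and $\sigma(i)=+1$ for $i>\theta$. Put $\sigma(i)=+1$ outside the blocks. The rule $\hat\phi(i)=j_{\sigma(i)}$ belongs to $\mathcal O_{2M,2}$.

Let $N$ count the rounds, among the first $nD$, in which $a_t$ is open. The algorithm's expected loss is $\varepsilon(nD-\mathbb EN)$.

**Step 2: regret to $\hat\phi$.** Within a stage, every counter is a martingale started at zero, whatever the algorithm does. Fix a block and condition on the history $\mathcal F_t$ through round $t$, before any end-of-stage choice that follows it. The block's choice for the current stage has law (8), evaluated at the present counter. Given the history at the start of any later stage, that stage's choice has law $(\frac14,\frac12,\frac14)$. So the conditional law of $\theta$ depends only on the current interval and the present counter.

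If $a_t$ is closed, no counter changes, so $\mathbb E[\sigma(a_t)\mid\mathcal F_t]$ does not depend on $\xi_t$. If $a_t$ is open, it lies in a middle third, and

$$
\mathbb E[\sigma(a_t)\mid\mathcal F_t]=\frac{w}{2K}+(\text{a function of }a_t\text{ and the current interval}),
$$

where $w$ includes the increment $\xi_t$. Thus $\mathbb E\sum_t\xi_t\sigma(a_t)=\mathbb EN/(2K)$. The rule $\hat\phi$ has expected loss $\varepsilon nD-\mathbb EN/(4K)$, so

$$
\max_{\mathcal O_{2M,2}}f\ \ge\ \mathbb ER_T(\hat\phi)=\frac{\mathbb EN}{4K}-\varepsilon\,\mathbb EN=\varepsilon\,\mathbb EN .
$$

**Step 3: external regret.** At most one counter moves in each round. So at any time within a stage, the squared counters have expected sum at most $n$. The expected number of blocks with $|w|=K$ is then at most $n/K^2\le M/4$.

Given the past, a block's $\theta$ lies in its current middle third with probability $1/2$. Hence, in each round, the $\theta$ of a uniformly chosen block is open with probability at least $3/8$. Comparing with this constant rule gives $B_f\ge\varepsilon(\frac38nD-\mathbb EN)$.

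Adding the two bounds and using $n\ge T/(2D)$,

$$
\max_{\mathcal O_{2M,2}}f+B_f\ \ge\ \frac{3nD}{64K}\ \ge\ \frac{D\sqrt{nM}}{64}\ \ge\ \frac{\sqrt{MDT}}{91}.\qquad∎
$$

### B.5 The Regularizer

**Proof of Lemma 6.** Nonnegativity is clear. Continuity follows from $x^{1+1/\nu}y^{-1/\nu}\le x\le y$. Since $\mathcal P$ has nonempty interior, it suffices to bound the second derivative at an interior point, in a direction $(\dot x,\dot y)$.

Write $u=\dot x/x$ and $v=\dot y/y$ coordinatewise. The second derivative of $x^py^{1-p}$ is $p(p-1)x^py^{1-p}(u-v)^2$, which is nonnegative for $p\ge1$. Fix a row $i$, discard the contributions of the other rows, and suppress indices. The second derivative of $\Psi$ is at least $Q_1+Q_2$, where

$$
Q_1=\sum_{\nu,\lambda}x^{1+1/\nu}y^{-1/\nu}(u-v)^2,\qquad Q_2=\sum_{\nu,\lambda}y^{1+1/L}v^2 .
$$

The weighted AM–GM inequality gives $x^{1-1/\nu}y^{1/\nu}\le4(x+4^{-\nu}y)$. By the constraints of $\mathcal P$, these terms sum to at most $8$. So Cauchy–Schwarz gives $\sum x|u-v|\le\sqrt{8Q_1}$.

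There are $L(d+1)\le4^L$ pairs $(\nu,\lambda)$. By $x\le y$ and Hölder's inequality,

$$
\sum x^2y^{-1-1/L}\le\sum x^{1-1/L}\le4 .
$$

So Cauchy–Schwarz gives $\sum x|v|\le\sqrt{4Q_2}$. Adding the two estimates,

$$
\sum_{\nu,\lambda}|\dot x_{i,\nu,\lambda}|\le\sqrt{8Q_1}+\sqrt{4Q_2}\le\sqrt{12(Q_1+Q_2)} .
$$

This holds for every row $i$, which proves the lemma. ∎

## C Proof of Main Results

**Proof of Theorem 1.** Take $c=\min\{1/144,\ c_1/60\}$, write $\kappa=\kappa_\phi$, and let

$$
\Phi=\{\psi\in\mathcal D:\ f(\psi)+B_f\le c\rho_T(\kappa)\}.
$$

Suppose $\Pr[\phi^\pi\in\Phi]>e^{-\kappa/144}$. With $S_0$ from Lemma 4, the same inequality holds conditionally on some value $S$ of $\pi(S_0)$. That lemma then gives $|\Phi|_S|\ge e^{\kappa/72-\kappa/144}=e^{\kappa/144}$.

Lemma 2 with $\alpha=12$ and $|S|\le3\kappa$ yields

$$
\frac{\kappa}{144}\le12\,\beta(\Phi|_S)+\frac{9\kappa}{4096},
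$$

so $\beta(\Phi|_S)\ge\kappa/3000$. By Lemma 3, $\max_\Phi f+B_f\ge c_1\rho_T(\kappa)/55$. This contradicts the definition of $\Phi$. ∎

**Proof of Theorem 2.** We first show that lines 1 and 2 of Algorithm 1 satisfy Eq. (1) with $f_0(\phi)=O(\sqrt{T\kappa_\phi})$. We allow any $g_t=q_t\otimes l_t$ with $\|q_t\|_1\le1$, including signed $q_t$.

**Step 1: one base learner.** The loss $\ell_t(z)=\langle g_t,A_{\lambda_0}(z)\rangle$ is affine and $2$-Lipschitz for $\|\cdot\|$. Let $\eta_t=\sqrt{\omega/t}$ and $F_t=\Psi/\eta_t+\sum_{u<t}\ell_u$. By Lemma 6, every $z\in\mathcal P$ satisfies

$$
\begin{aligned}
F_{t+1}(z)&\ge F_t(z)+\ell_t(z)\\
&\ge F_t(z_t)+\ell_t(z_t)+\frac{\|z-z_t\|^2}{24\eta_t}-2\|z-z_t\|\\
&\ge F_t(z_t)+\ell_t(z_t)-24\eta_t .
\end{aligned}
$$

Since $\min F_1=0$, telescoping gives

$$
\sum_{t=1}^T\big(\ell_t(z_t)-\ell_t(z)\big)\le\Psi(z)\sqrt{(T+1)/\omega}+48\sqrt{\omega T}. \tag{9}
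$$

**Step 2: representing a rule.** Let $\lambda_0$ be the most frequent label of $\phi$. For the label $\lambda$ of rank $s\ge2$, put $\nu=\lceil\log_2s\rceil$. Set $y_{\nu,\lambda}=1$, and set $x_{i,\nu,\lambda}=1$ for the rows with this label. All other coordinates are zero. Then $z\in\mathcal P$, $A_{\lambda_0}(z)=\phi$, and

$$
\Psi(z)=\sum_{s\ge2}n_s\lceil\log_2s\rceil+(r-1)L\le3\kappa_\phi .
$$

Since $1\le\kappa_\phi\le2d\log d\le4^L$, the grid contains some $\omega\in[\kappa_\phi,2\kappa_\phi]$. For this base learner, Eq. (9) is $O(\sqrt{T\kappa_\phi})$.

With losses in $[-1,1]$, the exponential weights in line 2 have regret $O(\sqrt{T\log J})$ at every horizon (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3). Since $\log J=O(\log d)=O(\kappa_\phi)$, Eq. (1) follows. Lemma 1 gives $\mathrm{Reg}_T(\phi)\le f_0(\phi)$.

**Step 3: sampling.** We turn the regret bound into a martingale bound, as in Rakhlin and Sridharan (2017). For the analysis only, run a second copy of lines 1 and 2 on $g_t'=\frac12(e^{(a_t)}-p_t)\otimes l_t$, with outputs $\phi_t'$. Then

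$$
R_T(\phi)-\mathrm{Reg}_T(\phi)=2\sum_t\langle g'_t,\mathrm{id}-\phi\rangle\le2f_0(\phi)+2\sum_t\langle g_t',\mathrm{id}-\phi_t'\rangle .
$$

The last sum does not depend on $\phi$ and has mean zero. Hence Algorithm 1 achieves $3f_0$. ∎

**Proof of Theorem 3.** List the rules with finite $f$ in nondecreasing order of $f$. Let $\Phi_k$ consist of the first $k$ rules, and let $x$ be the value of $x_\phi$ at the $k$-th. Since $\beta(\Phi_k)\le d\log d\le T$, Lemma 3 with $S=[d]$ gives $\beta(\Phi_k)\le x/c_1^2$.

Apply Lemma 2 with $\alpha=2\log_2(2+d/x)$. Then $3d\,2^{-\alpha}\le x$, and so

$$
\log k\le C_1\,x\log(2+d/x)
$$

for an absolute constant $C_1$. By Eq. (4), $x\ge272^{-2}$. With $C=2C_1+272^2$, the $k$-th summand in the theorem is at most $1/(2k^2)$. These terms sum to less than $1$. ∎

**Proof of Theorem 4.** Put $y=m\log(edr/m)$. The function $u\mapsto u\log(edr/u)$ is increasing for $u\le dr$, so $y\ge r\log d$. Choosing the breakpoints, the values and their assignment to the pieces gives

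$$
\log|\mathcal O_{m,r}|\le\log\binom dm+r\log d+m\log r\le2y .
$$

Average the uniform distributions on the at most $d^2$ classes $\mathcal O_{m,r}$ to form a prior. Eq. (2) and the trivial bound $R_T\le2T$ give all the upper bounds at once.

For the lower bound, every map from $[m]$ to $[r]$ extends to a rule in $\mathcal O_{m,r}$, by keeping it constant from $m$ onwards. Lemma 3 with $S=[m]$ gives

$$
V_T(\mathcal O_{m,r})\ge c\,\rho_T(m\log r).
$$

If $d<3m$, then $y=O(m\log r)$ and we are done.

Otherwise let $M_0=\lfloor m/2\rfloor$ and $D_0=\lfloor\log_3(d/m)\rfloor\ge1$, so that $M_03^{D_0}\le d/2\le d-2$. Take $D=\min\{D_0,T\}$ and $M=\min\{M_0,\lfloor T/D\rfloor\}$. Then

$$
\tfrac12\min\{T,M_0D_0\}\le MD\le T .
$$

Since $\mathcal O_{2M,2}\subseteq\mathcal O_{m,r}$, Lemma 5 gives $V_T(\mathcal O_{m,r})\ge c\,\rho_T(m\log(ed/m))$. One of $m\log r$ and $m\log(ed/m)$ is at least $y/2$, which completes the proof. ∎

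## D Discussion

The quota adversary reacts to the drawn experts. The algorithm of Lu, Sun and Zhang, like Algorithm 1, computes $p_t$ deterministically from the past losses. Against all such algorithms, fixed loss sequences suffice.

**Proposition 1.** *Suppose $p_t$ is a deterministic function of $l_1,\dots,l_{t-1}$, and the inequality of Definition 1 holds on every fixed loss sequence. Then $f$ satisfies the conclusions of Lemma 3, Theorem 1 and Theorem 3, with different absolute constants.*

**Proof.** Eq. (4) uses only losses that are independent of the draws, so it still holds. It therefore suffices to prove Lemma 3. Let $n_0=(16/\gamma)^4$. For $T<n_0$, the claim follows from Eq. (4). Otherwise repeat the proof with $h$ capped at $\lfloor T/n_0\rfloor$ instead of $T$, so that $n\ge n_0$.

The adversary simulates the algorithm, makes its own independent draws $a_t'\sim p_t$, and closes experts according to these. The losses are then independent of the algorithm's sampling seeds, so the guarantee applies by averaging. The two sequences of draws have the same expected external regret. Hence Eq. (5) holds for the unfilled quota $U'$ of the adversary's draws.

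For a row with $q_i>0$, stop the martingale $\sum_t(\mathbf 1[a_t'=i]-\mathbf 1[a_t=i])$ when $i$ closes, or at time $T$. Its second moment is at most $2q_i$. The unfilled quota $U$ of the algorithm's draws thus satisfies

$$
\mathbb EU\le\mathbb EU'+\sum_i\sqrt{2q_i}\le\mathbb EU'+h\sqrt{2n}.
$$

Steps 2 and 3 go through with the stacks indexed by the algorithm's draws and the adversary's sampling seeds included in $\mathcal G_{i,0}$. Eq. (7) gains an extra term of at most $2hn^{1/4}\le2\Gamma n^{-1/4}\le\gamma\Gamma/8$. If $B_f\le\gamma^3\Gamma/96$, Eq. (6) now gives $\max_\Phi f\ge\gamma\Gamma/16$. Since $\Gamma=\Omega(\rho_T(\beta))$, the claim follows. ∎

Proposition 1 still concerns sampled regret, and our proofs depend on the sampling. In the distributional regret, the noise attached to row $i$ has variance $\sum_tp_{t,i}^2$ instead of $\sum_tp_{t,i}$. An algorithm can reduce this by spreading its mass. What our results say about that setting is that a distributional bound violating Theorem 1 or Theorem 3 must fail for the sampled actions. It also cannot follow from Eq. (1), for any choice of features or regularizer.
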